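# The Price of Side-information in Subgraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief Propagation (BP) cannot find a small community hidden in a sparse random graph when the signal-to-noise ratio $\lambda$ is below $1/e$. It succeeds once enough members of the community, called cues, are revealed. We determine the least amount of side-information *of any kind* that has this effect. The side-information may be written by a helper who sees both the graph and the community. The detector may be any local algorithm. More generally, it may have unlimited computing power and multiply the adjacency matrix by up to $c\log n$ adaptively chosen binary vectors. For a community of $\kappa n$ nodes, with large degrees and small $\kappa$, the necessary and sufficient amount is
$$(1+o(1))\,\frac{n\kappa^2}{\lambda}\,\log\frac1\kappa\,\log\frac1{e\lambda}\quad\text{nats}.$$
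Random cues attain it. The same quantity is the exact exponent of the number of restarts that such detectors need without side-information. For every $\kappa$, away from the phase transitions of BP, we also show that $o(n)$ nats give no improvement over BP.

**Key-words:** Belief Propagation, hidden community, side-information, computational barrier, large deviations

## 1 Introduction

### 1.1 Problem Motivation

We study how much help an algorithm needs in order to find a dense community in a sparse graph. In applications such as fraud detection, the graph is rarely the only evidence. Additional evidence matters most when the community is identifiable in principle but out of reach of fast algorithms.

Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan [1] showed that revealing a fixed fraction of a small community lets BP succeed at any fixed signal-to-noise ratio (SNR). Their result raises two questions. How little side-information suffices to cross the computational barrier? And are cues the best form for it to take?

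A helper could instead send parity checks on the membership vector, point to well-placed nodes, or select a lucky initialization for the algorithm. Such messages are correlated across nodes and with the graph, so density evolution does not apply to them. We prove that none of them does better than cues to leading order.

### 1.2 Previous works

Montanari [2] proved that local algorithms fail to find a small community when $\lambda<1/e$, although exhaustive search succeeds for every fixed $\lambda>0$. Hajek, Wu and Xu [3] established the threshold $1/e$ for communities of sublinear size. The paper [1] analyzes BP with reliable and unreliable cues. Saad and Nosratinia [4] treat general node features, and Mossel and Xu [5] treat two communities with noisy labels. In these works the side-information is generated independently at each node from that node's label.

Side-information can also be guessed, an idea used in [6] and in subexponential algorithms such as [7]. Lower bounds at this scale are known for restricted classes of algorithms. Sohn and Wein [8] show that low-degree polynomials fail below $1/e$, with a degree bound that matches the exponent of the known algorithms for the planted submatrix up to logarithmic factors. Gamarnik, Jagannath and Sen [9] prove exponential lower bounds for certain Markov chains in a Gaussian model. Moore [10, Section 9] proposed proving, for block models, that BP fails from all but an exponentially small fraction of initializations. Lower bounds for matrix-vector and first-order methods on Gaussian matrices appear in [11, 12]. We know of no earlier result that covers arbitrary graph-dependent side-information for local algorithms of every radius, or that identifies the exponent with its constant.

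Our proof borrows several tools. The counting step is a version of the entropy inequalities for sparse random graphs in [13, 14, 15]. The treatment of adaptivity follows the calculus of directed information [16]. We also use an energy increment argument as in [17] and the perturbation argument of [18].

### 1.3 Summary of Results

As in [1], we let the graph size $n\to\infty$, then the background degree $b\to\infty$, and then the community fraction $\kappa\to0$. For $\lambda<1/e$ put
$$R(r)=\frac r\lambda\,\kappa^2\log\frac1\kappa,\qquad r_c=\log\frac1{e\lambda}.$$

1. With $nR(r)$ nats of side-information and $r>r_c$, BP with cues recovers almost all of the community. If $r<r_c$, every helper and every detector in our class recover only a fraction $O(\sqrt\kappa)$ of it (Theorem 1).
2. Below $r_c$ we find the optimal mean square error at each rate. It is governed by the smallest root of $\mu=r+\lambda e^\mu$, and cues again attain it.
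3. Without side-information, $\exp((1+o(1))nR(r_c))$ runs are necessary and sufficient for one of them to succeed.
4. For every $\kappa$, improving on a stable fixed point of BP costs $\Omega(n)$ nats (Theorem 2).

The positive statements follow quickly from the density evolution of [1]. Our contribution is the converse. It is unconditional for the class of detectors defined in Section 2, but it does not cover all polynomial-time algorithms.

### 1.4 Organization

Section 2 defines the problem, and Section 3 gives the scheme based on cues. Section 4 proves that this scheme is optimal. Section 5 treats communities of any linear size, and Section 6 concludes. The longer proofs are in the appendices.

### 1.5 Notation and Nomenclature

Logarithms are natural. The neighbourhood of a node $u$ is $\partial u$ and its degree is $D_u$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, and $h$ for binary entropy. The variable $Z$ is standard Gaussian, and w.h.p. means with probability tending to one as $n\to\infty$. We often use the variational inequality
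$$\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f. \tag{1}$$

A term $o_n(1)$ vanishes as $n\to\infty$ with the other parameters fixed. From Section 4 on, a term $o(1)$ vanishes as $n\to\infty$ and then $b\to\infty$, with $\kappa$ and $\lambda$ fixed. Both are uniform over algorithms, rounds and rates $R\le1$.

## 2 Model and Problem Definition

Let $S$ be a uniform subset of $[n]$ of size $K=\lfloor\kappa n\rfloor$, and let $\sigma_u=\mathbf 1(u\in S)$. Given $S$, the graph $G$ contains each edge $uv$ independently with probability $c_{\sigma_u\sigma_v}/n$. Here $c_{11}=a$ and $c_{00}=c_{01}=c_{10}=b$, with $a>b\ge1$. The SNR is
$$\lambda=\frac{\kappa^2(a-b)^2}{(1-\kappa)b}.$$
Put $\lambda'=(1-\kappa)\lambda$, $\rho=a/b$ and $\varepsilon=\rho-1$, so that $b\varepsilon^2=\lambda'/\kappa^2$. Put $\kappa_1=\kappa$ and $\kappa_0=1-\kappa$. The limiting mean degrees outside $S$, inside $S$ and overall are
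$$d_0=b,\qquad d_1=b(1+\kappa\varepsilon),\qquad d=b(1+\kappa^2\varepsilon).$$

**Detectors.** A *counting algorithm* works in rounds. In round $t$ it chooses a set $U_t\subseteq[n]$, as any function of the earlier answers, and receives the whole vector $(|\partial u\cap U_t|)_{u\in[n]}$. After $T$ rounds it outputs $\hat x\in[0,1]^n$. Its computation is unrestricted. We require only that
$$T\le\frac{\log n}{4\log C_b},\qquad C_b=2(4b+1)^{4b^2}.$$
Some limit on $T$ is needed, because $O(\log^2n)$ random queries reveal $G$ w.h.p.

A *local algorithm* computes $\hat x_u$ from the isomorphism class of a ball of fixed radius around $u$. The nodes may carry marks from a fixed finite alphabet, such as cues or random seeds.

**Lemma 1.** *For every local algorithm there is a counting algorithm that, given the marks, w.h.p. produces the same output at all but $o(n)$ nodes.*

**Side-information.** A *helper of rate $R$* sees $G$, $S$ and public randomness independent of $(G,S)$. It sends one of at most $e^{nR}$ messages. The message and the public randomness determine which counting algorithm is run. In particular, they may determine the marks of a local algorithm in any way. Success with such a helper is equivalent to success of at least one algorithm in a possibly random list of $e^{nR}$ algorithms.

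**Performance.** The *gain* of an output is
$$\Gamma=\frac1n\sum_u(2\hat x_u\sigma_u-\hat x_u^2)=\frac Kn-\frac1n\|\hat x-\sigma\|^2 .$$
The constant output $\kappa$ has gain about $\kappa^2$, and exact recovery has gain about $\kappa$. An output $\mathbf 1_{\widehat S}$ is a *success* if $|\widehat S\Delta S|\le K/2$, which implies $\Gamma\ge K/(2n)$.

Our objective is the *price* $R^*(\kappa,\lambda,b)$. This is the infimum of the rates at which some helper and counting algorithm succeed with probability at least $1/2$ for all large $n$.

## 3 Belief Propagation Algorithm with Compressed Cues

Naming each cue among all $n$ nodes is wasteful. The helper instead marks the community members within a public random set.

> **Algorithm 1** (parameters $\alpha$ and $t$)
>
> 1. A public set $\Omega$ contains each node independently with probability $\alpha$.
> 2. The helper sends the index of $C=\Omega\cap S$ among the subsets of $\Omega$ whose size is within $n^{2/3}$ of $\kappa|\Omega|$. It sends a default message if $C$ is not such a subset or if $|\Omega|>\alpha n+n^{2/3}$.
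> 3. Let $\upsilon=\log\frac{1-\kappa}{\kappa(1-\alpha)}$. Starting from zero messages, run the cued BP recursion of [1] on the nodes outside $C$:
> $$L^{s+1}_{i\to u}=-\kappa(a-b)+|\partial i\cap C|\log\rho+\sum_{l\in\partial i\setminus C,\ l\ne u}\log\frac{1+\rho e^{L^s_{l\to i}-\upsilon}}{1+e^{L^s_{l\to i}-\upsilon}}.$$
> 4. Compute beliefs $L_u^t$ by the same formula with no neighbour omitted. Set $\hat x_u=1$ on $C$ and $\hat x_u=1/(1+e^{\upsilon-L^t_u})$ elsewhere. Output $\hat x$, or the set $\widehat S=\{u:\hat x_u\ge1/2\}$.

The helper has rate $\alpha h(\kappa)+o_n(1)$, and the set $C$ follows the perfect-cue model of [1]. We can therefore use the following result.

**Proposition 1** ([1, Proposition 1]). *Fix $t$, and let $n\to\infty$ and then $b\to\infty$. Given $u\notin C$ and $\sigma_u$, the belief $L_u^t$ converges in law to $\mathcal N((2\sigma_u-1)\mu^{(t)}/2,\ \mu^{(t)})$, where $\mu^{(0)}=0$ and*
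$$\mu^{(t+1)}=\frac{\lambda'\alpha}{\kappa}+\mathbb E\,\frac{\lambda'(1-\alpha)^2}{\kappa(1-\alpha)+(1-\kappa)e^{-\mu^{(t)}/2-\sqrt{\mu^{(t)}}Z}}. \tag{2}$$

**Proposition 2.** *Let $0<\lambda<1/e$, $r>0$ and $\alpha=r\kappa/\lambda$. Then $\alpha h(\kappa)/R(r)\to1$ as $\kappa\to0$. Moreover:*

*(a) If $r>r_c$ and $\kappa$ is small enough, there is a $t$ for which*
$$\lim_{b\to\infty}\lim_{n\to\infty}\frac{\mathbb E|\widehat S\Delta S|}{K}\le\kappa^{-1/2}e^{-\lambda/(64\kappa)}.$$

*(b) If $r<r_c$, then $\lambda\,\mathbb E\Gamma/\kappa^2$ tends to the smallest root $\mu(r)$ of $\mu=r+\lambda e^\mu$. The limits are taken in the order $n\to\infty$, $b\to\infty$, $\kappa\to0$, $t\to\infty$.*

*Proof.* The first claim follows from $h(\kappa)\sim\kappa\log(1/\kappa)$. By dominated convergence, as $\kappa\to0$ each $\mu^{(t)}$ tends to the corresponding iterate of $\mu\mapsto r+\lambda e^\mu$. Also
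$$\min_\mu\,(r+\lambda e^\mu-\mu)=r-r_c.$$

If $r<r_c$, these iterates increase to $\mu(r)$. In the limit of Proposition 1, $\hat x_u$ is a posterior probability, so $\mathbb E\Gamma$ and $\mathbb E\hat x_u\sigma_u$ have the same limit. By (2), this limit is $\kappa^2\mu^{(t+1)}/\lambda'$. This proves (b).

If $r>r_c$, the iterates diverge. Choose $M$ such that $\lambda e^{\mu/2}/8\ge\mu+1$ for all $\mu\ge M$. For small $\kappa$, some $\mu^{(t)}$ exceeds $M$. Restricting the expectation in (2) to $Z\ge0$ gives
$$\mu^{(t+1)}\ge\frac\lambda8\min\{1/\kappa,\ e^{\mu^{(t)}/2}\}.$$
Hence $\mu^{(t)}\ge\lambda/(8\kappa)$ after finitely many more steps. By the Bhattacharyya bound, the limiting error probability at a node is at most $\sqrt\kappa\,e^{-\mu^{(t)}/8}$. This proves (a). ∎

## 4 Asymptotic Error Analysis

A helper of rate $R$ can raise the probability of success by a factor of at most $e^{nR}$. We therefore study a fixed algorithm conditioned on an event of probability about $e^{-nR}$. We show that a form of density evolution survives this conditioning, with an error that does not accumulate over the rounds.

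We first discard atypical graphs.

**Lemma 2.** *The event $\mathcal T$ that both properties below hold has probability tending to one.*

*(T1) For $i,j\in\{0,1\}$, the number of directed edges with end labels $(i,j)$ is within $n^{2/3}$ of $n\kappa_i\kappa_jc_{ij}$.*

*(T2) For every $z\in[0,1]^n$, with average $\bar z$,*
$$\frac1n\sum_u\Big|\frac1b\sum_{v\in\partial u}z_v-\bar z\Big|\le\frac{5\sqrt a}b+\varepsilon .$$

Next we put the algorithm in a convenient form. A *protocol* is a sequence of node colourings $W_0,\dots,W_{T+1}$, with $W_0$ constant. The colour $W_t(u)$ is obtained by appending a symbol to $W_{t-1}(u)$. The whole colouring $W_t$ is a fixed function of the counts
$$|\{v\in\partial u:W_{t-1}(v)=w\}|,\qquad\text{over all nodes }u\text{ and colours }w.$$

For a uniform directed edge $(u,v)$, write $\sigma=\sigma_u$, $\tau=\sigma_v$, $w_t=W_t(u)$ and $w'_t=W_t(v)$. Let $\nu$ be their empirical law, which is invariant under reversing the edge. Define
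$$y_t=\nu(\tau=1\mid w'_t),\qquad q_t=\mathbb E_\nu y_t^2 .$$
Thus $q_t$ measures what the colours of round $t$ reveal about the community.

**Lemma 3.** *Fix a deterministic counting algorithm and an event $\mathcal E_0\subseteq\mathcal T$ of probability at least $e^{-nR}$. There are a protocol and an event $\mathcal E\subseteq\mathcal E_0$, of probability at least $e^{-nR-o(n)}$, such that the following hold on $\mathcal E$.*

*(i) There are at most $n^{1/3}$ colours. The law $\nu$ and the number $N$ of directed edges are constant.*

*(ii) The colour $W_{T+1}(u)$ determines $\hat x_u$ to within $1/\log n$.*

*(iii) For $1\le t\le T$, we have $\mathbb E_\nu\big(\nu(\tau=1\mid w_{t-1},w'_t)-y_t\big)^2\le1/b$.*

Lemmas 1–3 are proved in Appendix A. Fix $\mathcal E$ and a round $t\in\{0,\dots,T\}$. Abbreviate $w=w_t$, $w'=w'_t$, $m_s=(w_s,w'_s)$ and $m=m_t$.

**The true law of a node.** Condition on $\mathcal E$, choose a uniform node, and list its neighbours in uniform random order. Let $P$ be the joint law of its label $\sigma$, its degree $D$, its colour in round $t+1$, and the labels $\tau_j$ and round-$t$ colours $w'_j$ of its neighbours. The *view* $V$ consists of these variables except the labels. Put $\pi=P(\sigma=1\mid V)$.

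**The reference law.** Define the kernels
$$k_s(w'_s\mid\tau,m_{s-1})=\nu(w'_s\mid\tau,m_{s-1}),\qquad \beta_\tau(w,w')=\prod_{s=1}^tk_s(w'_s\mid\tau,m_{s-1}).$$
Here and below, conditional laws given null events are chosen arbitrarily. The law $Q$ is generated as follows.

1. Draw $\sigma\sim\mathrm{Bernoulli}(\kappa)$ and $D\sim\mathrm{Poi}(d_\sigma)$. Draw the $\tau_j$ independently with probabilities $\kappa_\tau c_{\sigma\tau}/d_\sigma$.
2. In round $s\le t+1$, the node draws its colour from its $P$-conditional law given $D$ and all colours of earlier rounds in its view.
3. In round $s\le t$, each neighbour independently draws its colour from $k_s$.

Under $Q$, a neighbour's colour depends on $\sigma$ only through that neighbour's label and the colours already exchanged. The corresponding law of an edge is
$$\tilde\nu(\sigma,\tau,w,w')=\frac{\kappa_\sigma\kappa_\tau c_{\sigma\tau}}{d}\,\beta_\tau(w,w')\,\beta_\sigma(w',w).$$

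**Proposition 3.** *Let $\Delta=\frac d2\mathrm{KL}(\nu\|\tilde\nu)$. Then*
$$\Delta\le R+o_n(1),\qquad \mathrm{KL}(P\|Q)\le R+\Delta+o_n(1).$$

The proof is in Appendix B. These bounds involve neither the degree nor the number of rounds.

Inference under $Q$ has the form of BP. Define the messages
$$\bar\beta=\kappa\beta_1+(1-\kappa)\beta_0,\qquad x=\frac{\kappa\beta_1(w,w')}{\bar\beta(w,w')}.$$
Let $x^*$ be the message on the reversed edge, and $x_j$ the message from neighbour $j$. Put
$$\Lambda_s=e^{-s\kappa b\varepsilon}\prod_{j=1}^D(1+s\varepsilon x_j),\qquad\Lambda=\Lambda_1,\qquad\gamma(V)=\varepsilon^2\sum_{j=1}^Dx_j^2 .$$
Let $Q_0$ be the law of $V$ under $Q$ given $\sigma=0$. Since $\sum_\tau\kappa_\tau c_{\sigma\tau}\beta_\tau=b\bar\beta\,(1+\sigma\varepsilon x)$, the law of $V$ given $\sigma=1$ has density $\Lambda$ with respect to $Q_0$. Hence
$$p:=Q(\sigma=1\mid V)=\frac{\kappa\Lambda}{1-\kappa+\kappa\Lambda}.$$

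**Lemma 4.** *Fix constants $\bar q$ and $\gamma>\lambda'\bar q/\kappa^2$, and suppose that $q_t\le\bar q$. Let $\mathcal G=\{D\le2b,\ \gamma(V)\le\gamma\}$.*

*(i) We have $P(\mathcal G)=1-o(1)$, $\ \mathbb E_{\tilde\nu}(xx^*)^2\le\bar q^2+o(1)$, and $q_{t+1}\le\mathbb E_P\pi^2+o(1)$.*

*(ii) For fixed real $s$ and large $b$, we have $\mathbb E_{Q_0}\Lambda_s=1$. Each moment of $\Lambda_s$ under $Q_0$ stays bounded as $b\to\infty$. Uniformly on $\mathcal G$,*
$$\Lambda^s=\Lambda_s\exp\big(\tfrac12(s^2-s)\gamma(V)+o(1)\big). \tag{3}$$

In particular, for $s\ge1$,
$$\mathbb E_{Q_0}[\Lambda^s;\mathcal G]\le e^{(s^2-s)\gamma/2}+o(1). \tag{4}$$

The next proposition replaces density evolution.

**Proposition 4.** *Let $r>0$ and $r+\lambda e^{\bar\mu}<\bar\mu$. Put $R=R(r)$ and $\bar q=\bar\mu\kappa^2/\lambda$. For every sufficiently small $\kappa$ there is a constant $q'<\bar q$ such that $q_t\le\bar q$ implies $\mathbb E_P\pi^2\le q'+o(1)$.*

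*Sketch of proof.* Proposition 3 bounds $\mathbb E_P\,\mathrm{kl}(\pi\|p)$ by $2R$. We first show that the term $\Delta$ cancels to leading order, which leaves $R$. Since $p$ is usually of order $\kappa$, this bounds $\mathbb E_P(\pi-p)^2$ by about $R/\log(1/\kappa)$. The bound is tight when the side-information moves a few posteriors all the way to one, as cues do. By (4), $p$ itself contributes about $\kappa^2e^{\bar\mu}$. The total is $\kappa^2(r+\lambda e^{\bar\mu})/\lambda$. The full proofs of Lemma 4 and Proposition 4 are in Appendix C.

### 4.1 Detection Performance

**Theorem 1.** *Let $0<\lambda<1/e$, $r>0$ and $r+\lambda e^{\bar\mu}<\bar\mu$. For all sufficiently small $\kappa$, all $b\ge b_0(\kappa)$ and all large $n$, every deterministic counting algorithm satisfies*
$$\mathbb P\big(\mathcal T\cap\{\Gamma>\bar\mu\kappa^2/\lambda\}\big)\le e^{-nR(r)}. \tag{5}$$
*Consequently:*

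*(a) With any helper of rate $R(r)$, w.h.p. $\Gamma\le\bar\mu\kappa^2/\lambda$.*

*(b) If the algorithm is selected by an arbitrary random variable $Y$, its success probability is at most $I(Y;G,S)/(nR(r))+o_n(1)$.*

*(c) The price of side-information satisfies*
$$\lim_{\kappa\to0}\liminf_{b\to\infty}\frac{R^*(\kappa,\lambda,b)}{\kappa^2\log(1/\kappa)}=\lim_{\kappa\to0}\limsup_{b\to\infty}\frac{R^*(\kappa,\lambda,b)}{\kappa^2\log(1/\kappa)}=\frac1\lambda\log\frac1{e\lambda}.$$

*Proof.* Suppose that (5) fails. Apply Lemma 3 to the event in (5), and put $\bar q=\bar\mu\kappa^2/\lambda$. Since $\bar\mu>\lambda$, we have $q_0=\kappa^2+o(1)\le\bar q$. Whenever $q_t\le\bar q$, Proposition 4 and Lemma 4(i) give
$$q_{t+1}\le q'+o(1)\le\bar q.$$
The error is uniform in $t$, so $q_T\le\bar q$. At $t=T$ the rounded output is a function of the view. Therefore
$$\mathbb E[\Gamma\mid\mathcal E]\le\mathbb E_P\pi^2+o_n(1)<\bar q .$$
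This contradicts $\Gamma>\bar q$ on $\mathcal E$, and proves (5).

For (a), apply (5) with a slightly larger $r$. Condition on the public randomness and take a union bound over the messages. The event $\mathcal T$ is the same for all of them.

For (b), note that success implies $\Gamma>\bar q$ when $\kappa$ is small. If $Y$ were independent of $(G,S)$, success on $\mathcal T$ would have probability at most $e^{-nR(r)}$. Data processing gives
$$I(Y;G,S)\ge nR(r)\,\mathbb P(\text{success},\mathcal T)-\log2.$$

For (c), the choice $\bar\mu=\log(1/\lambda)$ is allowed for every $r<r_c$, so (a) gives the lower bound. Proposition 2(a), Lemma 1 and Markov's inequality give the upper bound. ∎

We may take $\bar\mu$ arbitrarily close to $\mu(r)$. Thus (a) matches Proposition 2(b) at every rate below the threshold.

Part (a) also limits partial recovery. Suppose that an algorithm outputs a set $\widehat S$ of $K$ nodes. Applying (a) to $\omega\mathbf 1_{\widehat S}$ with $\omega=2\sqrt{\bar\mu\kappa/\lambda}$ shows that $|\widehat S\cap S|<\omega K$ w.h.p.

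Finally, a helper can name the best of $e^{nR}$ runs. So for $r<r_c$, w.h.p. all of $e^{nR(r)}$ restarts of any randomized counting algorithm fail. For $r>r_c$, enumerating the messages of Algorithm 1 yields a successful run within this budget, with probability close to one.

## 5 Communities of Arbitrary Linear Size

For general $\kappa$, BP without cues follows (2) with $\alpha=0$. That is, it iterates the continuous map
$$F(\mu)=\mathbb E\,\frac{\lambda'}{\kappa+(1-\kappa)e^{-\mu/2-\sqrt\mu Z}}.$$
Its limiting gain is $\kappa^2\mu_*/\lambda'$, where $\mu_*$ is the smallest fixed point of $F$.

**Theorem 2.** *Let $\kappa\in(0,1)$, $\lambda>0$ and $F(\bar\mu)<\bar\mu$. There are $R>0$ and $b_0$ such that, for all $b\ge b_0$, every counting algorithm with a helper of rate $R$ has $\Gamma\le\kappa^2\bar\mu/\lambda'$ w.h.p.*

If $F'(\mu_*)<1$, then $\bar\mu$ can be taken arbitrarily close to $\mu_*$. In that case neither $o(n)$ nats nor $e^{o(n)}$ restarts improve on BP in the large degree limit.

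*Proof.* Put $\bar q=\kappa^2\bar\mu/\lambda'$, and choose $\gamma>\bar\mu$ with $F(\gamma)<\bar\mu$. Define the convex function $\chi(z)=\kappa^2z^2/(1-\kappa+\kappa z)$. A Gaussian change of measure gives
$$\mathbb E\,\chi(e^{\sqrt\mu Z-\mu/2})=\kappa^2F(\mu)/\lambda'.$$
By Jensen's inequality this is at least $\chi(1)=\kappa^2$. Hence $\bar q>\kappa^2$, and $q_0\le\bar q$ for large $b$ and $n$.

Suppose that $q_t\le\bar q$. In this proof only, $o(1)$ refers to $n\to\infty$ followed by $b\to\infty$ and $R\to0$ jointly. Proposition 3 gives $\mathrm{KL}(P\|Q)=o(1)$. By the chain rule, Pinsker's inequality and Lemma 4(i), we get $Q(\mathcal G^c)=o(1)$ and
$$\mathbb E_P\pi^2=\mathbb E_Q[p^2;\mathcal G]+o(1)=\mathbb E_{Q_0}[\chi(\Lambda);\mathcal G]+o(1).$$

On $\mathcal G$, use an independent $Z$ to define
$$\Lambda'=\Lambda\exp\Big(\sqrt{\gamma-\gamma(V)}\,Z-\tfrac12(\gamma-\gamma(V))\Big).$$
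By (3), for every real $s$,
$$\mathbb E_{Q_0}[\Lambda'^s;\mathcal G]=e^{(s^2-s)\gamma/2+o(1)}\,\mathbb E_{Q_0}[\Lambda_s;\mathcal G].$$
The last expectation tends to one, because $\Lambda_s$ has mean one and bounded second moment, and $Q_0(\mathcal G^c)=o(1)$. Thus $\log\Lambda'$ converges in law to $\mathcal N(-\gamma/2,\gamma)$, and $\Lambda'$ is bounded in $L^2$. Since $\chi(z)\le\kappa z$, Jensen's inequality gives
$$\mathbb E_P\pi^2\le\mathbb E_{Q_0}[\chi(\Lambda');\mathcal G]+o(1)=\kappa^2F(\gamma)/\lambda'+o(1).$$

For $R$ small and $b$ large, this is below $\bar q$ by a fixed margin. The induction and union bound in the proof of Theorem 1 now apply to any helper of rate $R/2$. ∎

## 6 Conclusions and Future Extensions

For local and counting algorithms, we have found the exact leading-order cost of crossing the barrier $\lambda=1/e$. Random cues are optimal, even against a helper who knows the graph.

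Three questions remain. The first is the exact price at fixed $\kappa$, where Theorem 2 gives only positivity. The second is the price at fixed degree: Proposition 3 holds there, but Lemma 4 needs large degrees. The third is whether the same price applies to all polynomial-time algorithms.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Fix a degree bound $M$. The type of a node at level $0$ is its mark. Its type at level $s+1$ consists of its level-$s$ type and the multiset of level-$s$ types of its neighbours. Replace this type by a symbol $*$ if the degree exceeds $M$ or if any of these level-$s$ types is $*$.

Each level has finitely many types, and one query per type computes the next level. A level-$s$ type other than $*$ describes the marked tree of walks of length at most $s$ from the node. Deleting the backtracking branches recovers the ball of radius $s$ whenever that ball is a tree.

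Let $M\to\infty$ slowly enough to respect the bound on $T$. The graph converges locally to a Poisson Galton–Watson tree. So w.h.p. the ball is recovered at all but $o(n)$ nodes. ∎

**Proof of Lemma 2.** Property (T1) follows from Chebyshev's inequality.

For (T2), condition on $S$ and let $A$ be the adjacency matrix. For $e\in\{\pm1\}^n$ and $z\in\{0,1\}^n$, the form $e^{\mathsf T}(A-\mathbb EA)z$ is a sum of independent centred terms bounded by $2$. Its variance is at most $2an$. By Bernstein's inequality, it exceeds $5\sqrt a\,n$ with probability at most $e^{-2n}$.

Take a union bound over the $4^n$ pairs $(e,z)$, and use convexity in $z$. This gives $\|(A-\mathbb EA)z\|_1\le5\sqrt a\,n$ for all $z\in[0,1]^n$, w.h.p. Finally, for large $n$,
$$|(\mathbb EAz)_u-b\bar z|\le\kappa(a-b)+a/n\le b\varepsilon. \qquad∎$$

**Proof of Lemma 3.** We construct the colourings separately for each $(G,S)$, and then restrict to an event on which the construction is the same.

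In round $t\le T$, start by appending $\mathbf 1(v\in U_t)$ to $W_{t-1}(v)$. Suppose that the current candidate for $W_t$ violates (iii). Put
$$g(w_{t-1},w'_t)=\nu(\tau=1\mid w_{t-1},w'_t)-y_t.$$
Let $\bar g(v)$ be the average of $g(W_{t-1}(u),W_t(v))$ over $u\in\partial v$, and zero if $v$ is isolated. Since $\tau-y_t$ depends only on $v$,
$$\mathbb E_\nu[\bar g(v)(\tau-y_t)]=\mathbb E_\nu[g\,(\tau-y_t)]=\mathbb E_\nu g^2>1/b .$$

Round $\bar g(v)$ towards zero to a multiple of $1/(2b)$, and append the result $\tilde g(v)$ to the colour. Let $y'$ be the new conditional mean of $\tau$. Then $\mathbb E_\nu[\tilde g\,(y'-y_t)]>1/(2b)$. As $|\tilde g|\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\nu y'^2-\mathbb E_\nu y_t^2=\mathbb E_\nu(y'-y_t)^2>1/(4b^2).$$
Hence (iii) holds after at most $4b^2$ refinements. The round multiplies the number of possible colours by at most $C_b$.

In round $T+1$, append the rounded output. For large $n$, the total number of colours is at most $C_b^T(\log n+2)\le n^{1/3}$.

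Each function $g$ is determined by an integer table with $O(n^{2/3})$ entries, each at most $n^2$. The same is true of the final pair $(\nu,N)$. There are $O(\log n)$ tables, so their list takes $e^{o(n)}$ values. Let $\mathcal E$ be the part of $\mathcal E_0$ on which the list takes its most likely value. Once the list is fixed, both $U_t$ and the refinements are functions of the neighbour counts under $W_{t-1}$. The colourings therefore form a protocol. ∎

## Appendix B. Proof of Proposition 3

### B.1 Models with feedback

Consider a hidden variable $X$ and observations $A_0,B_0,A_1,B_1,\dots,B_t,A_{t+1}$, all discrete. Call the $A_s$ actions and the $B_s$ responses. A *model* specifies the law of $(X,B_0)$ given $A_0$, and the law of each later response given $X$ and the earlier observations.

Given any law $P'$ of these variables, complete the model to a law $Q'$ as follows. Each action is drawn from its $P'$-conditional law given the earlier observations, ignoring $X$. Put $\mathcal K(P')=\mathrm{KL}(P'\|Q')$. Below, "past" means the earlier observations.

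**Lemma 5.** *(a) $\mathcal K(P')\ge\sum_{s\ge1}I(A_s;X\mid\mathrm{past})$.*

*(b) $\mathcal K$ is convex.*

*(c) Suppose that the model is a product of $M$ identical one-site models, with arbitrary dependence between sites allowed in the actions. Let $\bar P$ be the law under $P'$ of a uniformly chosen site. Then $\mathcal K(P')\ge M\,\mathcal K(\bar P)$.*

*Proof.* Apply the chain rule, revealing $X$ just after $A_0$. The action terms are the mutual informations in (a), and the other terms are nonnegative.

Now apply the chain rule revealing $X$ last. The action terms vanish, leaving
$$\mathcal K(P')=\sum_s\mathbb E\log\frac{P'(B_s\mid\text{past})}{Q'(B_s\mid\text{past})}+\mathbb E\log\frac{P'(X\mid\text{all observations})}{Q'(X\mid\text{all observations})}.$$
The action probabilities do not involve $X$, so they cancel from the denominators by Bayes' rule. The denominators thus depend only on the model. Each term is a linear function of $P'$ minus a conditional entropy, which proves (b).

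In a product model, each denominator is the product of its one-site versions. The linear parts on the two sides of (c) therefore agree. For the entropies, let $J$ be a uniform site. For any vectors $\xi$ and $\eta$ indexed by the sites,
$$H(\xi\mid\eta)\le\sum_iH(\xi_i\mid\eta_i)\le M\,H(\xi_J\mid\eta_J).$$
This proves (c). ∎

### B.2 Counting graphs

Order every neighbour list uniformly at random. The *record* $\xi$ lists, for every node $u$, its label, its degree, and the ordered labels and round-$t$ colours of its neighbours. It omits the identities of the neighbours. Let $P_{\mathcal E}$ be its law given $\mathcal E$. Through the protocol, the record determines the colour of every node up to round $t+1$.

Regard each node as a site. Its hidden variable is $(\sigma,\tau_1,\dots,\tau_D)$, its action $A_0$ is trivial, and $B_0=D$. Its later actions are its own colours, and its later responses are its neighbours' colours.

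Let $Q^{\otimes}$ be the completion, with respect to $P_{\mathcal E}$, of the product of $n$ copies of the model defining $Q$. Define $Q^+$ in the same way, with $k_s$ replaced by
$$k_s^+=\nu(w'_s\mid\sigma,\tau,w_s,m_{s-1}).$$
The actions are deterministic given the whole past. So, for a record that can occur on $\mathcal E$,
$$Q^+(\xi)=\prod_u\Big[\frac{\kappa_{\sigma_u}e^{-d_{\sigma_u}}}{D_u!}\prod_{j\le D_u}\Big(\kappa_{\tau_{uj}}c_{\sigma_u\tau_{uj}}\prod_{s\le t}k_s^+\Big)\Big]. \tag{6}$$

Such a record gives each half-edge a type $\vartheta=(\sigma,\tau,w,w')$. Exactly $N_\vartheta=N\nu(\vartheta)$ half-edges have type $\vartheta$. An ordered graph with this record is a matching that pairs each type with its reverse.

Two distinct mutually reverse types can be matched in $N_\vartheta!$ ways. A type equal to its reverse can be matched in at most $\sqrt{N_\vartheta!}$ ways. There are $O(n^{2/3})$ types, so Stirling's formula bounds the number of matchings by
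$$e^{o(n)}\prod_\vartheta(N_\vartheta/e)^{N_\vartheta/2}.$$
Each labelled ordered graph with this record has probability at most
$$e^{-nd/2+o(n)}\prod_u\frac{\kappa_{\sigma_u}}{D_u!}\prod_\vartheta(c_{\sigma\tau}/n)^{N_\vartheta/2}.$$

Multiply these two bounds and divide by (6). By (T1), we have $N=nd+o(n)$ and
$$N_\vartheta/n=(1+o_n(1))\,\kappa_\sigma\kappa_\tau c_{\sigma\tau}\,\nu(m\mid\sigma,\tau).$$
Also $\sum_ud_{\sigma_u}=nd+O(1)$, and $\mathbb E_\nu\log(\kappa_\sigma/\kappa_\tau)=0$ by symmetry. We obtain
$$\log\frac{\mathbb P(\xi,\mathcal E)}{Q^+(\xi)}\le N\Big[-\tfrac12H(m\mid\sigma,\tau)+\sum_{s=1}^tH(w'_s\mid\sigma,\tau,w_s,m_{s-1})\Big]+o(n),$$
where the entropies are computed under $\nu$.

Define, also under $\nu$,
$$I_1=\sum_{s=1}^tI(w_s;w'_s\mid\sigma,\tau,m_{s-1}),\qquad I_2=\sum_{s=1}^tI(w_s;\tau\mid\sigma,m_{s-1}).$$
By the chain rule and the symmetry of $\nu$, the bracket above equals $-I_1/2$. Since $\mathbb P(\mathcal E)\ge e^{-nR-o(n)}$,
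$$\mathrm{KL}(P_{\mathcal E}\|Q^+)\le nR-NI_1/2+o(n). \tag{7}$$

### B.3 Passing to one edge and one node

Condition on all the labels $\sigma_u$ and degrees $D_u$. By the chain rule, the average conditional divergence is at most the left side of (7).

After this conditioning, $Q^+$ is a completed product model whose sites are the $N$ half-edges. A half-edge has $A_0=\sigma$, hidden variable $\tau$, trivial $B_0$, actions $w_s$ and responses $w'_s$. A uniform half-edge has law $\nu$. Parts (c), (b) and (a) of Lemma 5 show that the left side of (7) is at least $NI_2$. Hence
$$N(I_1/2+I_2)\le nR+o(n).$$
On the other hand, the chain rule, symmetry and (T1) give
$$\mathrm{KL}(\nu\|\tilde\nu)=I_1+2I_2+o_n(1).$$
This proves $\Delta\le R+o_n(1)$.

Replacing $k_s^+$ by $k_s$ adds to the divergence in (7) exactly
$$N\sum_{s=1}^tI(w'_s;\sigma,w_s\mid\tau,m_{s-1})=N(I_2+I_1).$$
Therefore $\mathrm{KL}(P_{\mathcal E}\|Q^\otimes)\le n(R+\Delta)+o(n)$. Lemma 5(c), with the nodes as sites, gives $\mathrm{KL}(P\|Q)\le R+\Delta+o_n(1)$. ∎

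## Appendix C. Proofs of Lemma 4 and Proposition 4

We use the edge law without interaction between the labels,
$$\nu^0(\sigma,\tau,w,w')=\kappa_\sigma\kappa_\tau\,\beta_\tau(w,w')\,\beta_\sigma(w',w).$$
By Proposition 3, Pinsker's inequality and $\rho\to1$, the laws $\nu$, $\tilde\nu$ and $\nu^0$ are within $o(1)$ of each other in total variation.

### C.1 Proof of Lemma 4

(i) Under $\nu^0$, the message $x$ is the conditional mean of $\tau$ given $m$. It depends only on $(w_{t-1},w')$. Let $x^\circ=\nu(\tau=1\mid w_{t-1},w')$ and $e=\operatorname{sgn}(x^\circ-x)$, where $w_{-1}$ is taken to be constant. Then
$$\mathbb E_\nu|x^\circ-x|=\mathbb E_\nu[e(\tau-x)]=\mathbb E_{\nu^0}[e(\tau-x)]+o(1)=o(1).$$
With Lemma 3(iii), this gives
$$\mathbb E_\nu|x-y_t|=o(1). \tag{8}$$

Property (T2) with $z\equiv1$ gives $\mathbb E_P|D/b-1|=o(1)$. So the average of a bounded node function changes by $o(1)$ when nodes are weighted by degree.

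Now apply (T2) to the node function $z=y_t^2$, whose average is $q_t+o(1)$. Together with (8), this yields
$$\mathbb E_P\Big|\frac1b\sum_jx_j^2-q_t\Big|=o(1),\qquad\mathbb E_\nu(xx^*)^2=q_t^2+o(1).$$
Since $b\varepsilon^2=\lambda'/\kappa^2$, the first two claims follow.

For the third, $q_{t+1}$ is the degree-weighted average of $2y_{t+1}\sigma-y_{t+1}^2$ over nodes. The value of $y_{t+1}$ at a node is a function of its view. Hence
$$q_{t+1}=\mathbb E_P[2y_{t+1}\pi-y_{t+1}^2]+o(1)\le\mathbb E_P\pi^2+o(1).$$

(ii) Modify $Q_0$ by changing the Poisson mean of the number of neighbours with label $1$ from $\kappa b$ to $\kappa b(1+s\varepsilon)$. Keep all the colour kernels. The resulting law of $V$ has density $\Lambda_s$, so $\mathbb E_{Q_0}\Lambda_s=1$.

Taylor's expansion gives
$$s\log(1+\varepsilon x)-\log(1+s\varepsilon x)=\tfrac12(s^2-s)\varepsilon^2x^2+O(\varepsilon^3).$$
Summing over at most $2b$ neighbours proves (3).

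The same expansion shows that $\Lambda_s^{2k}\le\Lambda_{2ks}\,e^{C\varepsilon^2D}$ for every view, with $C=C(s,k)$. By Cauchy–Schwarz,
$$\mathbb E_{Q_0}\Lambda_s^k\le\big(\mathbb E_{Q_0}e^{C\varepsilon^2D}\big)^{1/2}.$$
This stays bounded, because $D\sim\mathrm{Poi}(b)$ under $Q_0$ and $b\varepsilon^2$ is fixed. ∎

### C.2 Proof of Proposition 4

Apply Lemma 4 with $\gamma=\bar\mu$, which exceeds $\lambda'\bar q/\kappa^2=(1-\kappa)\bar\mu$. Fix an integer $\theta\ge4$, and take $\kappa$ small in terms of $\theta$. Constants $C$ may depend on $\theta,\lambda,\bar\mu$, but not on $\kappa$. Subscripts $V$ and $m$ denote marginal laws.

**Step 1: cancelling $\Delta$.** By the chain rule,
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P_V\|Q_V)+\mathbb E_P\,\mathrm{kl}(\pi\|p)+J,$$
$$\mathrm{KL}(\nu\|\tilde\nu)=\mathrm{KL}(\nu_m\|\tilde\nu_m)+J_2 .$$
Here $J$ is the conditional divergence of $(\tau_j)_j$ given $(\sigma,V)$, and $J_2$ is that of $(\sigma,\tau)$ given $m$. Let $J_1$ be the conditional divergence of $\tau$ given $(\sigma,m)$, between $\nu$ and $\tilde\nu$.

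Under $Q$, given $(\sigma,V)$, the $\tau_j$ are independent with laws $\tilde\nu(\cdot\mid\sigma,w,w'_j)$. Under $P$, Gibbs' inequality bounds their conditional entropy by $-\mathbb E_P\sum_j\log\nu(\tau_j\mid\sigma,w,w'_j)$. Therefore
$$J\ge(N/n)J_1.$$

We next show that $J_2\le2\rho J_1$. For a finite measure $\zeta$ and a function $f\ge0$, put
$$\mathrm{Ent}_\zeta f=\inf_{z>0}\int\big(f\log(f/z)-f+z\big)\,d\zeta .$$
The integrand is nonnegative, so this is monotone and homogeneous in $\zeta$. For a product measure in two variables, subadditivity of entropy [19, Theorem 4.10] states that
$$\mathrm{Ent}_\zeta f\le\sum_\sigma\mathrm{Ent}_{\zeta(\sigma,\cdot)}f+\sum_\tau\mathrm{Ent}_{\zeta(\cdot,\tau)}f .$$
For each $m$ there is a product measure $\zeta$ with $\zeta\le\tilde\nu(\cdot\mid m)\le\rho\zeta$. The same inequality therefore holds for $\tilde\nu(\cdot\mid m)$, with a factor $\rho$ on the right. Apply it to $f=\nu(\cdot\mid m)/\tilde\nu(\cdot\mid m)$, average over $m$, and use symmetry. This gives $J_2\le2\rho J_1$.

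Since $\frac d2J_2\le\Delta$ is bounded and $\rho\to1$, we conclude that
$$\tfrac d2J_2-J\le o(1). \tag{9}$$

Now consider the marginals. Under $Q_0$, given the past, the neighbours draw their round-$s$ colours independently from $\bar k_s=\nu^0(w'_s\mid m_{s-1})$. The chain rule and Gibbs' inequality give
$$\mathrm{KL}(P_V\|Q_0)\ge\frac Nn\sum_{s=1}^t\mathbb E_\nu\log\frac{\nu(w'_s\mid w_s,m_{s-1})}{\bar k_s(w'_s\mid m_{s-1})}.$$
Under $\nu^0_m$, the two ends of an edge draw their colours independently from these same kernels. So round $s$ contributes two terms to $\mathrm{KL}(\nu_m\|\nu^0_m)$. One is the summand above. By symmetry, the other is that summand without the conditioning on $w_s$, which is no larger. Hence
$$\mathrm{KL}(P_V\|Q_0)\ge\tfrac d2\mathrm{KL}(\nu_m\|\nu^0_m)-o_n(1). \tag{10}$$

Define
$$\phi=\log\frac{Q_V}{Q_0}=\log(1-\kappa+\kappa\Lambda),\qquad\psi=\log\frac{\tilde\nu_m}{\nu^0_m}=\log\frac{1+\varepsilon xx^*}{1+\varepsilon\kappa^2}.$$
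Substituting (9) and (10) into the second inequality of Proposition 3 gives
$$\mathbb E_P\,\mathrm{kl}(\pi\|p)\le R+\mathbb E_P\phi-\tfrac d2\mathbb E_\nu\psi+o(1). \tag{11}$$

**Step 2: the edge term.** We have $\mathbb E_{\tilde\nu}\psi\ge0$, since it is a relative entropy. Also $|\psi|\le\varepsilon|xx^*-\kappa^2|\le\varepsilon$. Apply (1) to $-\theta\psi$, and use $e^z\le1+z+z^2$ for $|z|\le1$. For large $b$,
$$-\theta\,\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\tilde\nu)+\theta^2\varepsilon^2\big(\mathbb E_{\tilde\nu}(xx^*)^2+\kappa^4\big).$$
By Proposition 3 and Lemma 4(i),
$$-\tfrac d2\mathbb E_\nu\psi\le R/\theta+C\kappa^2+o(1). \tag{12}$$

**Step 3: the node term.** We have $\mathrm{KL}(P\|Q)\le2R+o(1)$ and
$$P(\mathcal G)\,\mathrm{KL}(P(\cdot\mid\mathcal G)\|Q)\le\mathrm{KL}(P\|Q)+h(P(\mathcal G)).$$
Applying (1) to $P(\cdot\mid\mathcal G)$ shows that, for $c\ge0$,
$$\mathbb E_Q[e^f;\mathcal G]\le1+c\quad\Longrightarrow\quad\mathbb E_P[f;\mathcal G]\le2R+c+o(1). \tag{13}$$

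The binomial theorem gives
$$(1+\kappa(\Lambda-1))^{\theta+1}\le\big[1+(\theta+1)\kappa(\Lambda-1)\big]+C\kappa^2(1+\Lambda)^{\theta+1}.$$
The bracket is nonnegative for small $\kappa$, and has mean one under $Q_0$. With (4), this yields $\mathbb E_Q[e^{\theta\phi};\mathcal G]\le1+C\kappa^2$. By (13),
$$\mathbb E_P[\phi;\mathcal G]\le2R/\theta+C\kappa^2+o(1).$$

To handle $\mathcal G^c$, apply (1) to $k(\phi-M)_+$ for constants $k,M>0$:
$$k\,\mathbb E_P(\phi-M)_+\le2R+\log\big(1+e^{-kM}\mathbb E_Qe^{k\phi}\big)+o(1).$$
By Lemma 4(ii), $\mathbb E_Qe^{k\phi}$ stays bounded as $b\to\infty$. Taking $k$ large and then $M$ large makes $\mathbb E_P(\phi-M)_+$ arbitrarily small. Since $P(\mathcal G^c)=o(1)$, it follows that $\mathbb E_P[\phi;\mathcal G^c]\le o(1)$.

Combining these bounds with (11) and (12),
$$\mathbb E_P\,\mathrm{kl}(\pi\|p)\le(1+3/\theta)R+C\kappa^2+o(1). \tag{14}$$

**Step 4: from divergence to gain.** Put
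$$\ell=\log(1/\kappa),\qquad\mathcal G'=\mathcal G\cap\{p\le\kappa^{1-1/\theta}\},\qquad\bar p=p\,\mathbf 1_{\mathcal G'}.$$
Then
$$\mathbb E_P\pi^2=\mathbb E_P(\pi-\bar p)^2+\mathbb E_P(2\sigma\bar p-\bar p^2). \tag{15}$$

On $\mathcal G\setminus\mathcal G'$ we have $\Lambda>\kappa^{-1/\theta}/2$. Markov's inequality and (4), with moments of order up to $\theta(\theta+3)+1$, give $Q(\mathcal G\setminus\mathcal G')\le C\kappa^{\theta+3}$. Applying (13) to $\theta\ell\,\mathbf 1_{\mathcal G\setminus\mathcal G'}$ gives
$$1-P(\mathcal G')\le\frac{2R+C\kappa^3}{\theta\ell}+o(1).$$

For $p<1/2$ and every $\pi\in[0,1]$, the refined Pinsker inequality [20] states that
$$\mathrm{kl}(\pi\|p)\ge\frac{(\pi-p)^2}{1-2p}\log\frac{1-p}p .$$
On $\mathcal G'$, for small $\kappa$, the right side is at least $(1-2/\theta)\,\ell\,(\pi-p)^2$. Using (14) and $R/\ell=r\kappa^2/\lambda$, we obtain
$$\mathbb E_P(\pi-\bar p)^2\le\frac{r\kappa^2}\lambda\Big(\frac{1+3/\theta}{1-2/\theta}+\frac2\theta\Big)+\frac{C\kappa^2}\ell+o(1). \tag{16}$$

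It remains to bound the mean of $f=2\sigma\bar p-\bar p^2$. We have $|f|\le2\kappa^{3/4}$. Since $p$ is the posterior under $Q$,
$$\mathbb E_Qf=\mathbb E_Q\bar p^2,\qquad\mathbb E_Qf^2\le5\kappa^{3/4}\,\mathbb E_Q\bar p^2 .$$
By (4),
$$\mathbb E_Q\bar p^2\le\frac{\kappa^2}{1-\kappa}\,\mathbb E_{Q_0}[\Lambda^2;\mathcal G]\le\frac{\kappa^2e^{\bar\mu}}{1-\kappa}+o(1).$$
Apply (1) to $\kappa^{-1/2}f$, again using $e^z\le1+z+z^2$:
$$\mathbb E_Pf\le2R\sqrt\kappa+(1+5\kappa^{1/4})\frac{\kappa^2e^{\bar\mu}}{1-\kappa}+o(1). \tag{17}$$

Equations (15)–(17) give
$$\frac{\lambda}{\kappa^2}\,\mathbb E_P\pi^2\le r\Big(\frac{1+3/\theta}{1-2/\theta}+\frac2\theta\Big)+\lambda e^{\bar\mu}+\eta_\theta(\kappa)+o(1),$$
where $\eta_\theta(\kappa)\to0$ as $\kappa\to0$. Recall that $r+\lambda e^{\bar\mu}<\bar\mu$. Choosing $\theta$ large and then $\kappa$ small makes the sum of the first three terms strictly less than $\bar\mu$. ∎

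## References

[1] A. Kadavankandy, K. Avrachenkov, L. Cottatellucci and R. Sundaresan, "The power of side-information in subgraph detection," arXiv:1611.04847.

[2] A. Montanari, "Finding one community in a sparse graph," arXiv:1502.05680.

[3] B. Hajek, Y. Wu and J. Xu, "Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time," arXiv:1510.02786.

[4] H. Saad and A. Nosratinia, "Recovering a single community with side information," arXiv:1809.01738.

[5] E. Mossel and J. Xu, "Local algorithms for block models with side information," arXiv:1508.02344.

[6] N. Alon, M. Krivelevich and B. Sudakov, "Finding a large hidden clique in a random graph," *Random Structures & Algorithms*, 1998.

[7] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," *Foundations of Computational Mathematics*, 2024.

[8] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," arXiv:2502.14407.

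[9] D. Gamarnik, A. Jagannath and S. Sen, "The overlap gap property in principal submatrix recovery," *Probability Theory and Related Fields*, 2021.

[10] C. Moore, "The computer science and physics of community detection: landscapes, phase transitions, and hardness," arXiv:1702.00467.

[11] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[12] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[13] L. Bowen, "The ergodic theory of free group actions: entropy and the $f$-invariant," *Groups, Geometry, and Dynamics*, 2010.

[14] C. Bordenave and P. Caputo, "Large deviations of empirical neighborhood distribution in sparse random graphs," *Probability Theory and Related Fields*, 2015.

[15] Á. Backhausz and B. Szegedy, "On large-girth regular graphs and random processes on trees," *Random Structures & Algorithms*, 2018.

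[16] J. L. Massey, "Causality, feedback and directed information," *ISITA*, 1990.

[17] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[18] R. Holley and D. Stroock, "Logarithmic Sobolev inequalities and stochastic Ising models," *Journal of Statistical Physics*, 1987.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[20] E. Ordentlich and M. J. Weinberger, "A distribution dependent refinement of Pinsker's inequality," *IEEE Transactions on Information Theory*, 2005.
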